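# How Accurately Can Matched Uncertainty Be Learned from Noisy States? Sharp Limits Set by Lie Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao et al. certify trajectory tracking through error bounds on a learned model and on a disturbance estimate, assuming exact state measurements. This paper determines, up to constant factors, how small the model error can be made when the measurements carry an adversarial error of small size $\epsilon$. The plant is a smooth control-affine system with $n$ states and a Lipschitz matched uncertainty. Its inputs are bounded but dominate the uncertainty. The learner has $K\ge\epsilon^{-(2n+8)}$ adaptive rollouts of bounded duration. Errors are measured on a ball where the nominal system cannot stand still and a constant-rank condition holds. The minimax uniform error has order $\sqrt\epsilon$. The minimax mean error has order
$$\min\Big\{\epsilon^{1/2},\ \max\Big\{\epsilon^{\frac{r}{2r-1}},\ (\epsilon^2/\ln K)^{\frac{r}{5r-2}}\Big\}\Big\},$$
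where $r$ is the length of the Lie brackets of the input fields needed to generate the drift. If no brackets generate it, as for a moving planar quadrotor, the order is $\sqrt\epsilon$.

**Index Terms:** Learning-based control; disturbance estimation; worst-case identification; fundamental limits.

## I. Introduction

A vehicle that learns its dynamics does not measure the unknown forces acting on it. It infers them from its motion, which amounts to differentiating a measured signal. Differentiation turns a sensor error $\epsilon$ into an error of order $\sqrt\epsilon$. When the uncertainty depends only on the state, however, the vehicle can cross the same region many times, along different paths and at different speeds. This paper determines when repetition defeats the square-root loss, by how much, and how many rollouts it takes.

### A. Related Work

*Learning control with disturbance estimation.* The architecture of Zhao et al. [1] combines a control contraction metric (CCM) with two certificates. One is a uniform error bound (UEB) for the learned model [1, Assumption 2]. The other is an estimation error bound (EEB) for the current value of the uncertainty [1, Lemma 3]. Both enter the control authority that the planner must hold in reserve [1, Lemma 7 and Theorem 1], and tightening the EEB is listed there as future work. With exact measurements, both errors can be driven to zero. We therefore ask how far they can be reduced with a sensor of finite accuracy.

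*Differentiation of noisy signals* has a well-understood limit. If a signal has second derivative bounded by $L$ and the noise is bounded by $\epsilon$, the best causal worst-case error is $2\sqrt{L\epsilon}$ [2], [3]. That bound concerns a single signal, with no freedom to design or repeat experiments.

*Worst-case identification* of Lipschitz models is treated in [4] in regression form, where the noise acts on the values of the unknown function. For finite impulse response systems, near-optimal accuracy requires exponentially long experiments [5], [6]. We borrow from these works the idea of hiding a sign pattern with which no experiment correlates.

*Learning vector fields from trajectories* is studied under independent noise in [7], and identifiability bounds are given in [8]. Perturbations whose effect cancels along the flow appear in [7, Section 3.3] and [9], and our construction uses the same principle. The additional difficulty here is that the cancellation must withstand continuous observation and inputs that resonate with the perturbation.

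*Sub-Riemannian geometry* supplies the commutator expansions and anisotropic boxes used below [10], [11]. The order of the drift in the flag of input brackets is known to govern the complexity of motion planning [12]. To our knowledge, it has not been connected with identification error.

*Statement of Contributions:* Under Assumptions 1 and 2 below, for rollouts of bounded duration and $K\ge\epsilon^{-(2n+8)}$, we prove matching upper and lower bounds on the model error (Theorem 1). The lower bounds cover all adaptive and randomized learners. No amount of data brings the uniform error below order $\sqrt\epsilon$. The mean error has the following orders.

| Drift order | $K$ polynomial in $1/\epsilon$ | $K$ unlimited | $\ln K$ needed to reach that limit |
|---|---|---|---|
| $r=1$ | $(\epsilon^2/\ln\frac1\epsilon)^{1/3}$ | $\epsilon$ | $\epsilon^{-1}$ |
| $r=2$ | $(\epsilon^2/\ln\frac1\epsilon)^{1/4}$ | $\epsilon^{2/3}$ | $\epsilon^{-2/3}$ |
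| $3\le r<\infty$ | $\epsilon^{1/2}$ | $\epsilon^{r/(2r-1)}$ | $\epsilon^{-r/(2r-1)}$ |
| $r=\infty$ | $\epsilon^{1/2}$ | $\epsilon^{1/2}$ | polynomial $K$ suffices |

The quadrotor of [1] falls in the last row wherever it is moving. Every finite order occurs among systems that have a strong CCM.

*Notations.* The Euclidean norm is $\|\cdot\|$, and $\mathbf e_k$ is the $k$th unit vector. For a vector field $X$, we write $\partial_X\psi=\nabla\psi\cdot X$ and denote its flow by $\exp(tX)$. Positive constants $c,C$ may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed problem data of Section II, and never on $\epsilon$, $K$ or the scale $a$ used in the proofs.

## II. Preliminaries and Problem Setting

The plant and its sensor are
$$\dot x=f(x)+B(x)\big(u+d(x)\big),\qquad y=x+\nu,\qquad \|\nu(t)\|\le\epsilon, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathcal U\subset\mathbb R^m$. The drift $f$ and the columns $b_1,\dots,b_m$ of $B$ are known. The sensor error $\nu$ is measurable and otherwise arbitrary. The uncertainty belongs to the class $\mathcal F$ of maps $\mathbb R^n\to\mathbb R^m$ that are $L_d$-Lipschitz and bounded in norm by $b_d$, where $L_d,b_d>0$.

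**Assumption 1.** The fields $f,b_1,\dots,b_m$ are smooth, and they and all their derivatives are bounded. The set $\mathcal U$ is compact and convex, and contains a ball of radius greater than $b_d$.

*Remark 1.* For a plant that operates in a compact set, boundedness is obtained by cutting off the fields outside that set. The condition on $\mathcal U$ says that the tightened input set used for planning in [1] has nonempty interior.

### A. Order of the Drift

Let $\mathcal B^j(x)$ be the span at $x$ of the brackets $[b_{i_1},[b_{i_2},\dots,b_{i_l}]]$ with $1\le l\le j$, and let $\mathcal B^0=\{0\}$. The model is to be learned on a closed ball $\Omega$ with center $\bar x$.

**Assumption 2.** On an open set $\mathcal O\supset\Omega$, the matrix $B$ has full column rank, and:

1. $0\notin f(x)+B(x)\mathcal U$;
2. for each $j$, the dimensions of $\mathcal B^j(x)$ and $\mathcal B^j(x)+\mathbb Rf(x)$ are constant.

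The *order of the drift* is
$$r=\min\{j\ge1: f(x)\in\mathcal B^j(x)\},$$
with $r=\infty$ if there is no such $j$. It does not depend on $x\in\mathcal O$.

*Remark 2.* The first condition says that the nominal system cannot stand still in $\mathcal O$. It is automatic when $r\ge2$. The second holds near every point of an open dense set.

### B. Problem Setting

Fix $H>0$. A *learner* performs at most $K$ rollouts of (1), each of duration at most $H$. It selects each initial state exactly and applies inputs in $\mathcal U$. Its choices may depend on a random seed and, causally, on all measurements so far. We require only that the closed loop have a unique solution for each $d$ and $\nu$. At the end, the learner returns a model $\hat d$.

Write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The minimax errors are
$$\mathcal E_p(\epsilon,K)=\inf_{\text{learners}}\ \sup_{d\in\mathcal F}\ \mathbb E\,\sup_\nu\|\hat d-d\|_p,\qquad p\in\{1,\infty\},$$
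where the expectation is over the seed. We call $\mathcal E_\infty$ the uniform error and $\mathcal E_1$ the mean error.

We normalize the inputs. Let $u_0$ be the center of the ball in Assumption 1. Replace $(f,B,u,d)$ by $(f+Bu_0,\ \mu B,\ (u-u_0)/\mu,\ d/\mu)$ with $\mu>0$ small. This preserves $r$ and rescales the errors by a constant. We may therefore assume
$$\{u:\|u\|\le b_d+\sqrt m+1\}\subset\mathcal U. \tag{2}$$

A *nominal trajectory* is a solution of (1) with $d=0$, inputs in $\mathcal U$, and duration at most $H$. For a function $\Delta$ and a path $\gamma$, set
$$\mathcal I(\Delta,\gamma)=\max_t\Big\|\int_0^t\Delta(\gamma(\tau))\,d\tau\Big\|.$$

### C. Standard Tools

**(T1) Commutator formula** [10], [11]. Let $Y$ be an iterated bracket of $j$ smooth fields. A fixed finite composition of time-$t$ flows of these fields and their negatives has the form $x\mapsto x+t^jY(x)+t^{j+1}P(t,x)$, with $P$ smooth.

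**(T2) Entropy bound** [14]. A uniformly bounded, uniformly Lipschitz class of functions on a ball of $\mathbb R^n$ contains an $\epsilon$-net for the supremum norm with at most $\exp(C\epsilon^{-n})$ elements.

**(T3) Hoeffding's inequality** [15]. For independent uniform signs $\xi_j$ and real numbers $\alpha_j$, the probability that $|\sum_j\xi_j\alpha_j|>t(\sum_j\alpha_j^2)^{1/2}$ is at most $2\exp(-t^2/2)$.

## III. Limits of Learning under Bounded Sensor Error

### A. What a Rollout Reveals

The next two lemmas show that a rollout reveals the running integral of $d$ along a path, to accuracy of order $\epsilon$, and that uncertainties with smaller integrals can be concealed.

**Lemma 1.** There is $c_1>0$ with the following property. Let $d_\xi\in\mathcal F$, indexed by $\xi\in\{\pm1\}^J$, satisfy $d_{-\xi}=-d_\xi$ and $\|d_\xi\|_p\ge\eta$. Suppose that, for each nominal trajectory $\gamma$, at most a fraction $1/(2K)$ of the sign vectors have $\mathcal I(d_\xi,\gamma)>c_1\epsilon$. Then $\mathcal E_p(\epsilon,K)\ge\eta/2$.

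*Proof.* Let $\gamma$ be a nominal trajectory. Let $x$ solve (1) for some $d\in\mathcal F$, with the same initial state and input. Then
$$\dot x-\dot\gamma=B(\gamma)d(\gamma)+O(\|x-\gamma\|).$$
Since $B(\gamma(t))$ is bounded and has a bounded derivative, integration by parts gives $\|\int_0^tB(\gamma)d(\gamma)\,d\tau\|\le C\mathcal I(d,\gamma)$. Gronwall's inequality then provides $c_1>0$ such that
$$\max_t\|x-\gamma\|\le \mathcal I(d,\gamma)/c_1. \tag{3}$$

Fix a learner and its seed, and run it with $d=0$ and $\nu=0$. This produces inputs $u^k$, nominal trajectories $\gamma^k$ and a model $\hat d_0$. Call $\xi$ *hidden* if $\mathcal I(d_\xi,\gamma^k)\le c_1\epsilon$ for all $k$. At least half of the sign vectors are hidden, and the hidden set is invariant under $\xi\mapsto-\xi$.

For hidden $\xi$, let $x^k$ be the response of the plant $d_\xi$ to $u^k$ from $\gamma^k(0)$. By (3), $\nu^k=\gamma^k-x^k$ is an admissible sensor error. With these errors the learner sees the nominal data in every rollout, so it returns $\hat d_0$. Moreover,
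$$\|\hat d_0-d_\xi\|_p+\|\hat d_0-d_{-\xi}\|_p\ge2\eta .$$
Hence the average over all $\xi$ of the worst error over $\nu$ is at least $\eta/2$. Taking the expectation over the seed completes the proof. ∎

Fix concentric closed balls $\Omega\subset\Omega_1\subset\Omega_2\subset\Omega_3\subset\mathcal O$ with strictly increasing radii. Let $\Sigma=\{\pm1\}^m$. A *probing path* is a solution of
$$\dot\gamma=f(\gamma)+B(\gamma)\sigma(t),\qquad \gamma(0)\in\Omega_2,\qquad 0\le t\le H_0,$$
with $\sigma$ piecewise constant and valued in $\Sigma$. Here $H_0\in(0,H]$ is fixed so that all probing paths stay in $\Omega_3$. We measure along these paths by the equivalent-control method of sliding mode theory [13].

**Lemma 2.** For small $\epsilon$ and each probing path $\gamma$, one rollout that stays in $\mathcal O$ yields a function $S$ with
$$\Big\|S(t)-\int_0^td(\gamma)\,d\tau\Big\|\le C_2\epsilon,\qquad 0\le t\le H_0 .$$

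*Proof.* Start at $\gamma(0)$ and apply $u=\sigma+k$, where
$$k=-(b_d+1)\,\mathrm{sat}\big(B^\dagger(\gamma)(y-\gamma)/\epsilon\big),\qquad \mathrm{sat}(v)=v/\max\{1,\|v\|\},$$
and $B^\dagger$ is the pseudoinverse. The feedback is Lipschitz in $y$, and $u\in\mathcal U$ by (2). Put $e=x-\gamma$, $e_\parallel=B^\dagger(\gamma)e$ and $e_\perp=e-B(\gamma)e_\parallel$. Since $\dot e=B(\gamma)(k+d(\gamma))+O(\|e\|)$,
$$\dot e_\parallel=k+d(\gamma)+O(\|e\|),\qquad \dot e_\perp=O(\|e\|). \tag{4}$$

Choose $c'>0$ so that the remainder in the first equation has norm at most $1/2$ when $\|e\|\le c'$. If $\|e_\parallel\|\ge C'\epsilon$ with $C'$ large, the saturation is active and $e_\parallel^\top k\le-(b_d+\frac12)\|e_\parallel\|$. Thus $\|e_\parallel\|\le C'\epsilon$ for as long as $\|e\|\le c'$. On the same interval, Gronwall's inequality for $e_\perp$ gives $\|e\|\le C\epsilon$.

For small $\epsilon$ this is less than $c'$, so the bound holds on all of $[0,H_0]$, and $x$ stays in $\mathcal O$. Integrating the first equation of (4) proves the claim with $S(t)=-\int_0^tk\,d\tau$. ∎

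### B. Uncertainties That Are Hard to Detect

We first bound the time that a trajectory can spend in a thin set.

**Lemma 3.** Suppose that $\zeta$ is smooth on the ball $\|x-q\|\le\ell$, and that $\partial_{f+Bu}\zeta\ge c_0>0$ there for all $u\in\mathcal U$. Then a nominal trajectory spends time at most $C\delta$ in
$$\{x:\|x-q\|\le\ell/2,\ |\zeta(x)|\le\delta\},$$
where $C$ may also depend on $\ell$ and $c_0$.

*Proof.* Speeds are bounded, so $[0,H]$ splits into a bounded number of intervals, in each of which the trajectory moves at most $\ell/2$. If it meets the set during one of these intervals, it stays in the ball throughout that interval. There $\zeta$ increases at rate at least $c_0$, so the interval contributes at most $2\delta/c_0$. ∎

By Assumption 2 and convexity, some linear functional is positive on $f(\bar x)+B(\bar x)\mathcal U$. Applying Lemma 3 to its translates gives a neighborhood $V_0$ of $\bar x$ such that
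$$\text{a nominal trajectory spends time at most } C\,\mathrm{diam}\,Q \text{ in any compact } Q\subset V_0. \tag{5}$$

For the mean error, the hidden uncertainties will have the form $\partial_f\psi$. Along a nominal trajectory,
$$\int_0^t\partial_f\psi(\gamma)\,d\tau=\psi(\gamma(t))-\psi(\gamma(0))-\sum_i\int_0^tu_i\,\partial_{b_i}\psi(\gamma)\,d\tau. \tag{6}$$
So $\psi$ should vary quickly along the drift and slowly along the input fields.

**Lemma 4.** Let $r<\infty$. For every small $a>0$ there are smooth functions $\psi_1,\dots,\psi_J$, with disjoint compact supports $Q_j\subset\Omega$, such that:

- (a) $|\psi_j|\le Ca^2$, $\ |\partial_{b_i}\psi_j|\le Ca^{2-1/r}$, $\ |\partial_f\psi_j|\le Ca$, and $\|\nabla\partial_f\psi_j\|\le C$;
- (b) $\sum_j\|\partial_f\psi_j\|_1\ge ca$;
- (c) every nominal trajectory spends time at most $Ca$ in each $Q_j$.

*Proof.* Put $s=a^{1/r}$. The first two steps follow the box construction of [11].

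*Step 1: a scaled frame.* We have $f(\bar x)\notin\mathcal B^{r-1}(\bar x)$. For $r=1$ this follows from Assumption 2 and $0\in\mathcal U$. Hence, near the closure of a small open ball $V\subset V_0\cap\Omega$ about $\bar x$, there is a smooth frame $Y_1,\dots,Y_n$ with weights $w_k\in\{1,\dots,r\}$ such that:

- for $j<r$, the fields of weight at most $j$ span $\mathcal B^j$;
- $Y_n=f$ and $w_n=r$.

Each bracket $[Y_i,Y_j]$ is a smooth combination of the $Y_k$ with $w_k\le w_i+w_j$. This follows from the Jacobi identity if $w_i+w_j<r$, and is trivial otherwise. The fields $E_k=s^{w_k}Y_k$ therefore satisfy
$$[E_i,E_j]=\sum_kc_{ij}^kE_k,\qquad |c_{ij}^k|\le C, \tag{7}$$
uniformly in $s\le1$. Let $\mathrm{dist}_E$ be the distance on $V$ of the Riemannian metric in which the $E_k$ are orthonormal.

*Step 2: charts.* Fix a closed ball $U\subset V$ about $\bar x$. For $q\in U$, let
$$\Phi_q(z)=\exp(z_nE_n)\circ\cdots\circ\exp(z_1E_1)(q).$$
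For $s=1$, the inverse function theorem gives a local inverse $\zeta^q$. It is defined on a ball of fixed radius about $q$, with derivatives bounded uniformly in $q$. For small $s$, it follows that $\Phi_q$ is a diffeomorphism of the unit ball onto its image, with inverse $z_k=s^{-w_k}\zeta^q_k$. The image has diameter $O(s)$, and
$$\|\nabla z_k\|\le C/a,\qquad |\det D\Phi_q|\asymp s^W,\qquad W=\textstyle\sum_kw_k. \tag{8}$$

When a vector $\sum_k\alpha_kE_k$ is transported by the flow of $E_i$, its coefficients obey $\dot\alpha_k=-\sum_jc_{ij}^k\alpha_j$. The vector $\partial\Phi_q/\partial z_k$ is $E_k$ transported by the flows of $E_{k+1},\dots,E_n$, for a total time $O(\|z\|)$. By (7), the matrix of $D\Phi_q(z)$ in the frame $(E_k)$ is $\mathrm{Id}+O(\|z\|)$.

Fix $\kappa\in(0,1)$, independent of $s$ and $q$, such that this matrix is within $1/2$ of $\mathrm{Id}$ for $\|z\|\le\kappa$. On that ball,
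$$|\partial_{E_l}z_k|\le2,\qquad \mathrm{dist}_E(q,\Phi_q(z))\le\tfrac32\|z\|. \tag{9}$$
Also, any curve from $q$ that leaves $\Phi_q(\{\|z\|<\kappa\})$ has Riemannian length at least $\kappa/2$.

*Step 3: packing.* Choose a maximal set $q_1,\dots,q_J\in U$ with pairwise distances $\mathrm{dist}_E\ge\kappa/2$. By maximality, the sets $\Phi_{q_j}(\{\|z\|<\kappa\})$ cover $U$. Thus $Js^W\ge c$ by (8). By (9), the sets $\Phi_{q_j}(\{\|z\|\le\kappa/8\})$ are disjoint.

Fix a nonzero smooth function $\phi$ supported in $\{\|z\|\le\kappa/8\}$. Let $\psi_j=a^2\phi\circ\Phi_{q_j}^{-1}$, extended by zero. Since $\partial\Phi_q/\partial z_n=E_n=af$,
$$\partial_f\psi_j=a\,\frac{\partial\phi}{\partial z_n}\circ\Phi_{q_j}^{-1}.$$
Each $b_i$ is a bounded combination of the fields $Y_k=E_k/s$ of weight one. So (8) and (9) give (a). Moreover, $\|\partial_f\psi_j\|_1\ge cas^W$, which gives (b).

*Step 4: time spent in a cell.* If $r=1$, then $\mathrm{diam}\,Q_j=O(a)$, and (5) gives (c). If $r\ge2$, take $\zeta=\zeta_n^{q_j}$. At $q_j$ we have $\partial_f\zeta=1$ and $\partial_{b_i}\zeta=0$. Hence $\partial_{f+Bu}\zeta\ge1/2$ for all $u\in\mathcal U$ on a ball of fixed radius about $q_j$. Since $|\zeta|\le a$ on $Q_j$, Lemma 3 gives (c). ∎

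### C. Detection by Random Probing

We now show that a model error with a large mean is exposed by a random probing path, with a probability that is small but controlled. The first step concerns densities that vary on the scale $a$. Bounded fluxes along the input fields can hold such a density against the drift, up to a bounded source, if its amplitude is $a^{1-1/r}$.

**Lemma 5.** Let $r<\infty$ and let $a>0$ be small. Let $G$ be measurable, with $|G|\le1$ and $G=0$ outside $\Omega$. There are smooth functions $g,v_1,\dots,v_m$, supported in $\Omega_1$, bounded by $C$ and with gradients bounded by $C/a$, such that
$$\Big|\int(g-G)\Delta\,dx\Big|\le Ca\,\mathrm{Lip}(\Delta)\quad\text{for every Lipschitz }\Delta, \tag{10}$$
$$\Big|\mathrm{div}\Big(a^{1-1/r}gf+\sum_iv_ib_i\Big)\Big|\le C. \tag{11}$$

*Proof.* Put $s=a^{1/r}$. A diffeomorphism $\Theta$ acts on densities by $\Theta_\#v=(v\circ\Theta^{-1})|\det D\Theta^{-1}|$. For a smooth field $Z$, the continuity equation reads
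$$\exp(tZ)_\#v-v=-\mathrm{div}\Big(Z\int_0^t\exp(\tau Z)_\#v\,d\tau\Big). \tag{12}$$
Let $G_a$ be a standard mollification of $G$ at scale $a$, so that $|G_a|\le1$ and $\|\nabla G_a\|\le C/a$. Set
$$g=\frac1a\int_0^a\exp(\tau f)_\#G_a\,d\tau .$$
Both operations move mass by $O(a)$, which proves (10). By (12),
$$-a\,\mathrm{div}(gf)=\exp(af)_\#G_a-G_a. \tag{13}$$

Call a field *horizontal* if it equals $\sum_i\mu_ib_i$, where the $\mu_i$ are smooth and bounded together with their derivatives. By the constant-rank condition and a partition of unity, $f$ is on $\Omega_2$ a smooth combination of brackets of the $b_i$ of length at most $r$. The coefficients can be absorbed through the identity
$$\mu[b_i,Y]=[\mu b_i,Y]+(\partial_Y\mu)b_i .$$
Hence, on $\Omega_2$, the drift is a finite sum of iterated brackets of horizontal fields, each of length at most $r$.

Apply (T1) to each term, using $t=a^{1/j}\le s$ for a term of length $j$, and compose the resulting maps. This gives
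$$\Theta=\exp(t_NZ_N)\circ\cdots\circ\exp(t_1Z_1),\qquad 0\le t_k\le s,$$
where $N$ and the horizontal fields $Z_k$ do not depend on $a$. Both $\Theta$ and $\exp(af)$ equal $\mathrm{id}+af+O(as)$ in $C^1(\Omega_1)$. Near $\Omega$, their inverses therefore differ by $O(as)$, and their Jacobian determinants are $1+O(a)$. Since $\|\nabla G_a\|\le C/a$,
$$|\exp(af)_\#G_a-\Theta_\#G_a|\le Cs. \tag{14}$$

Write $Z_k=\sum_i\mu_{ki}b_i$. Let $G^0=G_a$ and $G^k=\exp(t_kZ_k)_\#G^{k-1}$, and define
$$v_i=-\frac1s\sum_{k=1}^N\mu_{ki}\int_0^{t_k}\exp(\tau Z_k)_\#G^{k-1}\,d\tau .$$
All the flows involved move points by $O(s)$ and have bounded first and second derivatives. So $g$ and the $v_i$ have the stated supports and bounds. Summing (12) over $k$ gives
$$\Theta_\#G_a-G_a=s\,\mathrm{div}\sum_iv_ib_i .$$
Combining this with (13) and (14), and dividing by $s$, proves (11). ∎

Define a random probing path as follows. The pair $(\gamma(0),\sigma(0))$ is uniform on $\Omega_2\times\Sigma$. At the events of a Poisson process of rate $1/a$, the value of $\sigma$ is redrawn uniformly. Denote this law by $\mathbb P_a$. Let $\mathcal G$ be the class of scalar functions that are $2L_d$-Lipschitz and bounded by $2b_d$.

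**Lemma 6.** Let $r<\infty$. There are $\beta_0,C_3>0$ such that, for small $a$, all $0<\beta\le\beta_0$, all $\delta>0$ and all $\Delta\in\mathcal G$,
$$\|\Delta\|_1\le Ca+\frac{C}{\beta a^{1-1/r}}\Big(\delta+\exp(C_3\beta^2/a)\ \mathbb P_a\big(\mathcal I(\Delta,\gamma)>\delta\big)^{1/2}\Big). \tag{15}$$

*Proof.* We use a change of measure, as in large-deviation lower bounds. The switching is biased so that the path spends more time where $\Delta$ is positive.

*Step 1: the biased path.* Apply Lemma 5 with $G=\mathrm{sign}\,\Delta$ on $\Omega$. Let $\langle\cdot\rangle$ denote the average over $\sigma\in\Sigma$, and put
$$X_\sigma=f+B\sigma,\qquad F=a^{1-1/r}g+\sum_i\sigma_iv_i,\qquad D=\mathrm{div}(FX_\sigma).$$
Then $|F|\le C$ and $|D|\le C/a$. Since $\langle\sigma_i\rangle=0$ and $\langle\sigma\sigma^\top\rangle=\mathrm{Id}$, the average $\langle D\rangle$ is the divergence in (11). Hence $|\langle D\rangle|\le C$.

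Fix a smooth function $\chi$, supported in $\Omega_2$ and equal to $1$ on $\Omega_1$. For $0\le\beta\le\beta_0$, define
$$\rho=\chi+\beta F,\qquad h=\beta\,\frac{F-\langle F\rangle+a(D-\langle D\rangle)}{1+\beta\langle F\rangle}.$$
Then $\langle h\rangle=0$, and $|h|\le C\beta\le1/2$ if $\beta_0$ is small. Define $\mathbb Q$ like $\mathbb P_a$, except that at a Poisson event at position $x$ the new value $\sigma$ has probability $2^{-m}(1+h(x,\sigma))$.

Under $\mathbb Q$, the pair $(\gamma,\sigma)$ is a piecewise deterministic Markov process [16]. Its generator and the formal adjoint are
$$\mathcal A\varphi=\partial_{X_\sigma}\varphi+\frac{\langle(1+h)\varphi\rangle-\varphi}{a},\qquad
\mathcal A^*\rho=-\mathrm{div}(\rho X_\sigma)+\frac{(1+h)\langle\rho\rangle-\rho}{a}.$$
We have $\langle\rho\rangle=1+\beta\langle F\rangle$ on $\Omega_1$, while $F$, $D$ and $h$ vanish outside $\Omega_1$. Substitution cancels all terms of order $1/a$ and leaves
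$$\mathcal A^*\rho=-\mathrm{div}(\chi X_\sigma)-\beta\langle D\rangle .$$
Thus both $\rho$ and $\mathcal A^*\rho$ are bounded by $C$ and supported in $\Omega_2$.

*Step 2: testing the model error.* Let $\Psi_t(x,\sigma)$ be the $\mathbb Q$-expectation of $\int_0^t\Delta(\gamma)\,d\tau$ from the initial condition $(x,\sigma)$. For smooth $\Delta$, it solves the backward equation $\partial_t\Psi=\mathcal A\Psi+\Delta$ with $\Psi_0=0$. Multiplying by $\rho$ and integrating gives
$$H_0\int\langle\rho\rangle\Delta\,dx=\int\langle\rho\Psi_{H_0}\rangle\,dx-\int_0^{H_0}\!\!\int\langle(\mathcal A^*\rho)\Psi_t\rangle\,dx\,dt .$$
With $\rho$ and $h$ held fixed, this identity extends to Lipschitz $\Delta$ by uniform approximation. The initial condition is uniform on $\Omega_2\times\Sigma$, and $\mathcal I=\mathcal I(\Delta,\gamma)$ is at most $2b_dH_0$. Therefore
$$\Big|\int(\chi+\beta a^{1-1/r}g)\Delta\,dx\Big|\le C\,\mathbb E_{\mathbb Q}\,\mathcal I\le C\big(\delta+\mathbb Q(\mathcal I>\delta)\big). \tag{16}$$

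*Step 3: removing the bias.* The likelihood ratio $\Lambda=d\mathbb Q/d\mathbb P_a$ is the product of the factors $1+h$ over the Poisson events. Given the event times and the earlier draws, each factor has second moment $1+\langle h^2\rangle\le1+C\beta^2$ under $\mathbb P_a$. The number of events is Poisson with mean $H_0/a$, so
$$\mathbb E_{\mathbb P_a}\Lambda^2\le\exp(C\beta^2H_0/a).$$
By the Cauchy–Schwarz inequality,
$$\mathbb Q(\mathcal I>\delta)\le\exp(C_3\beta^2/a)\,\mathbb P_a(\mathcal I>\delta)^{1/2}.$$

Use (16) once with the given $\beta$ and once with $\beta=0$. Taking the difference bounds $\beta a^{1-1/r}|\int g\Delta\,dx|$ by a constant times the bracket in (15). Finally, (10) gives $\|\Delta\|_1=\int G\Delta\,dx\le|\int g\Delta\,dx|+Ca$. ∎

### D. Minimax Error of the Learned Model

For finite $r$, define
$$a_*=\max\Big\{\epsilon^{\frac r{2r-1}},\ \Big(\frac{\epsilon^2}{\ln K}\Big)^{\frac r{5r-2}}\Big\}.$$
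Equivalently, $a_*$ is the unique positive solution of
$$a^{2-1/r}\min\big\{1,\sqrt{a\ln K}\big\}=\epsilon, \tag{17}$$
whose left side increases with $a$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and fix $H>0$. There is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all integers $K\ge\epsilon^{-(2n+8)}$,
$$\mathcal E_\infty(\epsilon,K)\asymp\sqrt\epsilon,\qquad
\mathcal E_1(\epsilon,K)\asymp\begin{cases}\min\{\sqrt\epsilon,\ a_*\},& r<\infty,\\ \sqrt\epsilon,& r=\infty.\end{cases}$$
Both upper bounds are attained by one deterministic learner, whose reference paths are fixed in advance and whose rollouts stay in $\mathcal O$.

*Proof.* In the lower bounds, $\theta>0$ is a small constant. It is chosen so that the uncertainties belong to $\mathcal F$ and the bounds $C\theta\epsilon$ below are at most $c_1\epsilon$.

*Lower bound on the uniform error.* Take
$$d_\pm(x)=\pm\theta\max\{0,\sqrt\epsilon-\|x-\bar x\|\}\,\mathbf e_1. \tag{18}$$
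By (5), $\mathcal I(d_\pm,\gamma)\le C\theta\epsilon$ for every nominal trajectory. Lemma 1 with $J=1$ gives $\mathcal E_\infty\ge\theta\sqrt\epsilon/2$.

*Lower bound on the mean error for $r=\infty$.* The distribution $\bigcup_j\mathcal B^j$ is involutive, has constant rank, and does not contain $f$. By Frobenius' theorem, near $\bar x$ there is a smooth $\zeta$ with $\partial_{b_i}\zeta=0$ for all $i$ and $\partial_f\zeta\ne0$. Fix a nonzero smooth cutoff $\chi$ supported in that neighborhood and in $\Omega$. Set
$$\psi=\epsilon\chi\sin(\zeta/\sqrt\epsilon),\qquad d_\pm=\pm\theta(\partial_f\psi)\,\mathbf e_1 .$$
Then $\psi$ and $\partial_{b_i}\psi$ are $O(\epsilon)$, the gradient of $\partial_f\psi$ is bounded, and
$$\partial_f\psi=\sqrt\epsilon\,\chi\,(\partial_f\zeta)\cos(\zeta/\sqrt\epsilon)+O(\epsilon).$$
Using $\zeta$ as a coordinate shows that $\|\partial_f\psi\|_1\ge c\sqrt\epsilon$. By (6), $\mathcal I(d_\pm,\gamma)\le C\theta\epsilon$ for every nominal trajectory. Lemma 1 gives $\mathcal E_1\ge c\sqrt\epsilon$.

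*Lower bound on the mean error for $r<\infty$.* Apply Lemma 4 with $a=\min\{\sqrt\epsilon,a_*\}$, and set
$$d_\xi=\theta\sum_j\xi_j(\partial_f\psi_j)\,\mathbf e_1 .$$
The supports are disjoint, so $d_\xi\in\mathcal F$ and $\|d_\xi\|_1\ge c\theta a$.

Fix a nominal trajectory $\gamma$ with input $u$. Let $T_j$ be the time it spends in $Q_j$, so that $\sum_jT_j\le H$ and $T_j\le Ca$. By (6),
$$\Big\|\int_0^td_\xi(\gamma)\,d\tau\Big\|\le C\theta a^2+\theta\Big|\sum_j\xi_j\alpha_j(t)\Big|,\qquad \alpha_j(t)=\sum_i\int_0^tu_i\,\partial_{b_i}\psi_j(\gamma)\,d\tau .$$
Since $|\alpha_j(t)|\le Ca^{2-1/r}T_j$,
$$\sum_j|\alpha_j(t)|\le Ca^{2-1/r},\qquad \Big(\sum_j\alpha_j(t)^2\Big)^{1/2}\le Ca^{2-1/r}\sqrt a .$$

Apply (T3) with parameter $\sqrt{8\ln K}$ at the times that are multiples of $\epsilon$. The exceptional sign vectors form a fraction at most $2(H/\epsilon+1)K^{-4}\le1/(2K)$. Between consecutive multiples, the integral of $d_\xi$ changes by at most $C\theta\epsilon$. All other sign vectors therefore satisfy
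$$\mathcal I(d_\xi,\gamma)\le C\theta\Big(\epsilon+a^2+a^{2-1/r}\min\{1,\sqrt{a\ln K}\}\Big)\le C\theta\epsilon,$$
where the last step uses $a\le\sqrt\epsilon$, $a\le a_*$ and (17). Lemma 1 gives $\mathcal E_1\ge ca$.

*Upper bounds.* The learner applies Lemma 2 to a list of probing paths $\gamma^k$ and obtains functions $S^k$. It returns any $\hat d\in\mathcal F$ such that
$$\Big\|S^k(t)-\int_0^t\hat d(\gamma^k)\,d\tau\Big\|\le C_2\epsilon\quad\text{for all }k\text{ and }t.$$
Such a model exists, because the true $d$ qualifies. Each component $\Delta$ of $\hat d-d$ then belongs to $\mathcal G$ and satisfies
$$\mathcal I(\Delta,\gamma^k)\le2C_2\epsilon\quad\text{for all }k. \tag{19}$$

The first part of the list has one path starting at each point of a $\sqrt\epsilon$-dense subset of $\Omega$. It uses at most $C\epsilon^{-n/2}\le K/2$ rollouts. Taking $t=\sqrt\epsilon$ in (19) and using the Lipschitz bound gives $\sqrt\epsilon\,|\Delta(\gamma^k(0))|\le C\epsilon$. Hence $\|\Delta\|_\infty\le C\sqrt\epsilon$, and so $\|\Delta\|_1\le C\sqrt\epsilon$.

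It remains to obtain $\|\Delta\|_1\le Ca_*$ for finite $r$. Put
$$a=a_*,\qquad \beta=\min\Big\{\beta_0,\sqrt{a\ln K/(8C_3)}\Big\},\qquad \delta=(2C_2+H_0)\epsilon .$$
Note that $\epsilon\le a\le\epsilon^{2/5}$, so $a$ is small. By (T2), $\mathcal G$ contains an $\epsilon$-net for the supremum norm on $\Omega_3$ with at most $\exp(C\epsilon^{-n})$ elements. Call an element $\Delta'$ of the net *visible* if
$$\mathbb P_a\big(\mathcal I(\Delta',\gamma)>\delta\big)>K^{-1/2}.$$

Draw $\lfloor K/2\rfloor$ independent paths from $\mathbb P_a$. The probability that some visible element has $\mathcal I\le\delta$ on all of them is at most
$$\exp\big(C\epsilon^{-n}-\lfloor K/2\rfloor K^{-1/2}\big)<1 .$$
Fix a realization for which this does not happen, and use it as the second part of the list. It does not depend on $d$ or $\nu$.

Let $\Delta'$ be an element of the net within $\epsilon$ of $\Delta$. By (19), $\mathcal I(\Delta',\gamma^k)\le\delta$ for all $k$, so $\Delta'$ is not visible. Consequently,
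$$\exp(C_3\beta^2/a)\,\mathbb P_a\big(\mathcal I(\Delta',\gamma)>\delta\big)^{1/2}\le K^{1/8}K^{-1/4}\le\epsilon .$$
Lemma 6 and (17) now give
$$\|\Delta'\|_1\le Ca+\frac{C\epsilon}{\beta a^{1-1/r}}\le Ca .$$
Since $\epsilon\le a$, the same bound holds for $\Delta$. ∎

### E. Discussions

The pair (18) is hidden from every nominal trajectory at once. It therefore also limits certificates that are computed from the data.

**Corollary 1.** Under Assumptions 1 and 2, let $\epsilon$ be small. Consider the data produced with $d=0$ and $\nu=0$ by any number of rollouts of duration at most $H$.

1. For any model $\hat d$, every UEB on $\Omega$ that is valid for all $d\in\mathcal F$ consistent with these data is at least $c\sqrt\epsilon$.
2. Suppose that one rollout passes through $\bar x$ at time $t$. For any estimate of $d(x(t))$, every EEB that is valid for all consistent $d$ and $\nu$ is at least $c\sqrt\epsilon$.

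*Proof.* By (3), both uncertainties in (18) are consistent with the data. They differ by $2\theta\sqrt\epsilon$ at $\bar x$, which proves the first claim. At time $t$, the two true states are within $\epsilon$ of $\bar x$. The two values of $d(x(t))$ thus differ by at least $2\theta(\sqrt\epsilon-\epsilon)$, which proves the second. ∎

The input reserve in [1, Theorem 1] is at least the UEB. So no choice of learning tool can guarantee that this reserve falls below order $\sqrt\epsilon$.

*Remark 3.* The estimator of [1] attains the order in the second claim while the state is in $\Omega$. Feed it $y$ in place of $x$, with predictor gain $\mu$ and sampling time $T$. Its prediction error $\tilde x=\hat x-x$ then obeys
$$\dot{\tilde x}=-\mu\tilde x+\hat\sigma-Bd+O(\epsilon),\qquad \hat\sigma=-\frac{\mu}{\exp(\mu T)-1}\big(\tilde x(iT)+O(\epsilon)\big)$$
on $[iT,(i+1)T)$. The contribution of $\tilde x(iT)$ cancels over one period, so $\tilde x((i+1)T)=-TBd+O(T^2+\epsilon)$. After the first period the estimation error is $O(T+\epsilon/T)$, which is $O(\sqrt\epsilon)$ for $T=\sqrt\epsilon$.

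*Remark 4.* For finite $r$, Theorem 1 shows that the mean error reaches order $\epsilon^{r/(2r-1)}$ exactly when $\ln K$ is at least of order $\epsilon^{-r/(2r-1)}$. For $3\le r<\infty$, even an error $o(\sqrt\epsilon)$ requires $\epsilon^{1/2-1/r}\ln K\to\infty$.

## IV. Examples

In each example the fields are cut off outside a compact operating region, and $\mathcal U$ satisfies Assumption 1.

### A. Planar Quadrotor

The quadrotor of [1] has a constant input matrix, so all brackets of its input fields vanish. The position components of these fields are zero. Wherever the velocity $(v_x,v_z)$ is nonzero, the drift has a nonzero position component, and hence $r=\infty$. The input box used in [1] has inradius about $3.58$, which exceeds the bound $b_d=3.54$ used there.

Theorem 1 thus applies to every ball in the interior of the operating region on which the velocity does not vanish. Both errors have order $\sqrt\epsilon$, however many rollouts are added.

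### B. Unicycle in a Current

Let
$$b_1=(\cos x_3,\sin x_3,0)^\top,\qquad b_2=\mathbf e_3,\qquad f=\mathbf e_1 .$$
The fields $b_1$, $b_2$ and $[b_1,b_2]$ span $\mathbb R^3$, so $r=2$ wherever $\sin x_3\ne0$. On a ball in that region, the best mean error has order $\epsilon^{2/3}$. Reaching it takes $\exp(\Theta(\epsilon^{-2/3}))$ rollouts. Polynomially many rollouts improve on $\sqrt\epsilon$ only by a factor of order $(\ln\frac1\epsilon)^{1/4}$.

### C. Every Finite Order Is Compatible with a Strong CCM

For $r=1$, take $\dot x=2-x+u+d(x)$ near the origin, with $\mathcal U=[-1,1]$, $b_d<1$ and the metric $M=1$.

For $r\ge2$, let $n=r+1$ and $(w_1,\dots,w_n)=(1,1,2,\dots,r)$, and take
$$b_1=\mathbf e_1,\qquad b_2=\sum_{k=2}^n\frac{x_1^{k-2}}{(k-2)!}\,\mathbf e_k,\qquad f=\mathbf e_n-\sum_{k=1}^nw_kx_k\mathbf e_k .$$
For $1\le j\le r$, the space $\mathcal B^j$ has dimension $j+1$ everywhere, and at the origin it is spanned by $\mathbf e_1,\dots,\mathbf e_{j+1}$. Since $f(0)=\mathbf e_n$, the drift has order $r$ near the origin.

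Consider the one-forms $\omega_1=dx_1$, $\omega_2=dx_2$, and $\omega_k=dx_k-x_{k-1}dx_1$ for $k\ge3$. Their Lie derivatives are $\mathcal L_{b_i}\omega_k=0$ and $\mathcal L_f\omega_k=-w_k\omega_k$. The metric $M=\sum_k\omega_k^2$ therefore satisfies
$$\mathcal L_{b_i}M=0,\qquad \mathcal L_fM\le-2M .$$
It is a strong CCM with rate $1$ on the operating region, in the sense of [1, Assumption 3].

## V. Conclusions

For regular regions that the plant cannot stop in, we have determined the minimax error of learning a Lipschitz matched uncertainty under bounded sensor error. Learning cannot bring the uniform bound or the pointwise estimation bound used in [1] below the square-root limit of differentiation. It can improve the order of the mean error exactly when brackets of the input fields generate the drift. The length of those brackets fixes both the attainable accuracy and the number of rollouts needed to reach it.

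The constants depend on the plant and on the rollout duration, and the optimal learner is not claimed to be computationally efficient. Rollouts of unbounded duration, budgets below $\epsilon^{-(2n+8)}$, stochastic sensor noise, and points where the bracket ranks change are not covered.
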